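# On the near-optimality of ranking by expected utility

Claude

*Autonomous unpublished manuscript*

## Abstract

Calauzènes and Usunier characterized the ranking losses for which sorting by expected utility is exactly optimal. We prove a quantitative version of their theorem, assuming only that the loss treats the $n\ge5$ items symmetrically. For a loss of unit range, if some convex surrogate, or even some continuous scoring rule, has asymptotic regret $\varepsilon\le 1/(400n^7)$, then some square loss regression has regret at most $7n\varepsilon$. The order $n$ is optimal, because a convex surrogate can beat every regression by a factor arbitrarily close to $n/2$. Without any restriction on $\varepsilon$, the factor remains polynomial in $n$. At zero regret, we obtain the complete list of solvable losses: the generalized DCGs, and the losses that depend only on the parity of the ranking.

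## 1 Introduction

Most ranking systems learn one score per item and sort. The simplest way to learn the scores is to convert the supervision into utilities and fit them by least squares. This is consistent for the Discounted Cumulative Gain (DCG) [3, 4]. For the pairwise disagreement, the Average Precision and the Expected Reciprocal Rank, no convex surrogate of the scores is consistent [2, 6].

Calauzènes and Usunier [1, Th. 6] explained this division. They assume that items are interchangeable, and that for each item some distribution makes the risk a strictly monotone function of the rank of that item alone. They prove that regression is then consistent if and only if the argmins of the risk, or equivalently its sublevel sets, are connected. Consequently, convex surrogates and continuous scoring functions solve no task exactly that regression does not solve [1, Th. 10, Cor. 7].

These statements give no information when the best surrogate has a positive regret, however small. This paper asks: *if score-and-sort nearly solves a task, does sorting by expected utility nearly solve it too?*

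Inconsistent surrogates have been studied one at a time. Osokin et al. [10] introduced consistency up to a level $\eta$, and Struminsky et al. [14] bounded this level for quadratic surrogates. Pu et al. [11] transfer regret between specific metrics. In approximation theory, Krieg et al. [8] and Ullrich [15] compare linear and nonlinear methods on convex sets. There the goal is to reconstruct a whole function with an arbitrary decoder, whereas here a near-minimizer must be found by sorting. To our knowledge, two questions were open: *i) How much can regression lose against the best convex surrogate, on a general ranking task?* and *ii) Which losses are solvable, or nearly solvable, in closed form?*

Section 3 presents the main result and answers question *ii)*. It uses only the first assumption of [1]. We also show that connectedness is too fragile to yield a polynomial bound, so a different proof is needed. Section 4 addresses question *i)*: the factor is always polynomial in $n$, and its worst case has order exactly $n$ when the regret is small.

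## 2 Preliminaries: Ranking and approximate consistency

### 2.1 Task losses

**Rankings and risks.** We use the framework of [1]. A ranking $\sigma\in\mathfrak S_n$ puts item $\sigma(k)$ at rank $k$. For $s\in\mathbb R^n$, $\operatorname{argsort}(s)$ is the set of $\sigma$ with $s_{\sigma(1)}\ge\dots\ge s_{\sigma(n)}$. The supervision lies in a finite set $\mathcal Y$, and $\mathcal Q$ is the simplex of distributions on $\mathcal Y$. A task loss $L:\mathcal Y\times\mathfrak S_n\to\mathbb R$ has inner risk $\ell(q,\sigma)=\mathbb E_q L(Y,\sigma)$. We write $\operatorname{osc}f=\max f-\min f$, and call $\Omega=\max_y\operatorname{osc}L(y,\cdot)$ the *range* of $L$.

A set of rankings is *connected* if any two of its elements are joined inside it by swaps of consecutive items. The rankings induced by a connected set of scores form a connected set [1, Prop. 9].

**Definition 1.** *$L$ is* symmetric *if for every $q\in\mathcal Q$ and every transposition $\tau$, some $q'\in\mathcal Q$ satisfies $\ell(q',\tau\sigma)=\ell(q,\sigma)$ for all $\sigma$.*

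This is the first of the two conditions that define a *ranking loss* in [1, Def. 3].

**Three families.** For $w,u\in\mathbb R^n$, let $T_wu(\sigma)=\sum_kw_ku_{\sigma(k)}$. A loss is

- *positional* if $L(y,\cdot)=b(y)-T_wu(y)$ for some $w$, $u:\mathcal Y\to\mathbb R^n$ and $b:\mathcal Y\to\mathbb R$;
- a *DCG loss* if, in addition, $w_1\ge\dots\ge w_n$;
- a *parity loss* if $L(y,\sigma)=b(y)+a(y)\operatorname{sgn}(\sigma)$.

The *distance* between $L$ and $L'$ is $\max_y\operatorname{osc}\big(L(y,\cdot)-L'(y,\cdot)\big)$.

### 2.2 Regret, calibration and utilities

**Definition 2.** *Let $\operatorname{reg}(q,s)=\max_{\sigma\in\operatorname{argsort}(s)}\ell(q,\sigma)-\min_\sigma\ell(q,\sigma)$. A* scoring rule *is a continuous map $p:\mathcal Q\to\mathbb R^n$. Its regret is $\rho(p)=\sup_q\operatorname{reg}(q,p(q))$. A surrogate $\Phi:\mathcal Y\times\mathbb R^n\to\mathbb R_+$, with inner risk $\phi(q,s)=\mathbb E_q\Phi(Y,s)$ and $\underline\phi(q)=\inf_s\phi(q,s)$, has regret*
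$$\rho(\Phi)=\lim_{\delta\downarrow0}\ \sup\{\operatorname{reg}(q,s):\phi(q,s)-\underline\phi(q)\le\delta\}.$$

Thus $\rho(\Phi)$ is the level of consistency in the sense of [10, 14]. It vanishes exactly when $\Phi$ is calibrated [1, Th. 30]. We take three infima of the regret:

- $\rho_{\rm cont}$, over all scoring rules;
- $\rho_{\rm cvx}$, over surrogates that are convex in $s$;
- $\rho_{\rm sq}$, over the expected-utility rules $q\mapsto\mathbb E_qu(Y)$.

As in [1], $L$ is *compatible with expected utility* (CEU) if some expected-utility rule has regret zero.

**Proposition 3.** $\rho_{\rm cont}\le\rho_{\rm cvx}\le\rho_{\rm sq}$.

*Proof.* Suppose first that $\Phi$ is strongly convex. Its minimizer $p(q)$ is continuous, and $\delta$-minimizers are uniformly within $O(\sqrt\delta)$ of it. Since $\operatorname{reg}$ is upper semicontinuous and $\mathcal Q$ is compact, $\rho(\Phi)=\rho(p)$. Taking $\Phi=\|s-u(y)\|^2$ gives the second inequality.

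For any convex $\Phi$, let $p_\eta(q)$ minimize $\phi(q,s)+\eta\|s\|^2$. The minimum is continuous in $q$ and decreases to $\underline\phi(q)$ as $\eta\downarrow0$. The function $\underline\phi$ is concave and upper semicontinuous on a polytope, hence continuous [13, Th. 10.2]. By Dini's theorem the convergence is uniform, so $\limsup_\eta\rho(p_\eta)\le\rho(\Phi)$. □

## 3 Utility functions and approximate consistency

**Theorem 4.** *Let $n\ge5$ and let $L$ be symmetric, with range $\Omega>0$. Suppose that some scoring rule has regret at most $\varepsilon$, where $0\le\varepsilon\le\Omega/(400n^7)$. Then:*

*(i) some expected-utility rule has regret at most $7n\varepsilon$;*

*(ii) $L$ is within distance $3n\varepsilon$ of a parity loss, or of a positional loss whose weights satisfy $\operatorname{osc}w=1$ and $w_l\le w_k+4n^3\varepsilon/\Omega$ for all $k<l$.*

The proof is in Appendix B. The bounds do not depend on $\mathcal Y$ or on a modulus of continuity, and the scoring rule need not be symmetric.

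*Sketch of proof.* A fixed-point argument shows that the inner risks cannot all be concentrated on a few rankings. Mixing relabelings of a well-spread risk then produces a ball of inner risks in an invariant subspace. By the Borsuk–Ulam theorem, this subspace has dimension at most $n-1$. Outside the parity case, every inner risk can be mixed with a point of the ball so that the rule ties all items. Such a mixture is nearly constant, which places the risk near the subspace. Forcing ties among subsets of items finally shows that sorting is nearly optimal on that subspace.

### 3.1 Zero regret and DCG losses

**Theorem 5.** *For a symmetric loss $L$ on $n\ge2$ items, the following are equivalent:*

*(a) $\operatorname{argmin}_\sigma\ell(q,\sigma)$ is connected for every $q$;*

*(b) all sublevel sets of $\ell(q,\cdot)$ are connected, for every $q$;*

*(c) $L$ is a DCG loss.*

*If $n\ge5$, then moreover*
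$$L\text{ is CEU}\iff\rho_{\rm cvx}=0\iff\rho_{\rm cont}=0\iff L\text{ is a DCG loss or a parity loss}.$$

The proof is in Appendix C. The second assumption of [1] excludes parity losses, so for $n\ge5$ we recover the equivalences of [1, Th. 6]. Excluding parity is the only role of that assumption. The closed form (c) is reminiscent of Young's characterization of scoring methods in voting [17], which rests on different axioms.

The classification fails for $n=4$. Let $\theta:\mathfrak S_4\to\mathfrak S_3$ be the homomorphism that is the identity on permutations fixing $4$. For $y\in[3]$, put $L(y,\sigma)=-\mathbb 1\{\theta(\sigma)(1)=y\}$. This symmetric loss is CEU, with utility $\mathbf 1_y-\mathbf 1_4$. It is not positional, since it is nonconstant and invariant under the transitive group $\ker\theta$. It is not a parity loss, since it equals $-1$ on a third of the rankings.

### 3.2 Shallow local minima and large regret

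One might try to prove Theorem 4 by making connectedness quantitative. The next result shows that almost connected sublevel sets do not imply a comparably small regret.

**Proposition 6.** *There are symmetric losses with $\rho_{\rm cont}\ge(1-o(1))\Omega/n$ and the following property. For all $q,\sigma,\nu$, some path of swaps of consecutive items joins $\sigma$ to $\nu$ with risk at most*
$$\max\{\ell(q,\sigma),\ell(q,\nu)\}+O\!\left(\frac{n^4\log^2n}{n!}\right)\Omega .$$

The proof is in Appendix D.

## 4 Approximately calibrated surrogate losses

**Corollary 7.** *For every symmetric loss on $n\ge5$ items, $\rho_{\rm sq}\le400n^7\rho_{\rm cont}\le400n^7\rho_{\rm cvx}$. If $\rho_{\rm cont}<\Omega/(400n^7)$, then*
$$\rho_{\rm sq}\le7n\,\rho_{\rm cont}\le7n\,\rho_{\rm cvx}.$$

*Proof.* If $\rho_{\rm cont}<\Omega/(400n^7)$, let $\varepsilon\downarrow\rho_{\rm cont}$ in Theorem 4. Otherwise, use $\rho_{\rm sq}\le\Omega$. □

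The factor $n$ cannot be avoided. Let $\mathcal Y$ be the set of ordered pairs of distinct items, and for $B\ge2$ let
$$L_B\big((i,j),\sigma\big)=-B\,\mathbb 1\{\sigma(1)=i\}+\mathbb 1\{\sigma(1)=i,\ \sigma(n)=j\}.$$

**Theorem 8.** *For $n\ge5$, the loss $L_B$ is symmetric with range $B$, and*
$$\rho_{\rm cvx}(L_B)\le 2/n,\qquad\liminf_{B\to\infty}\rho_{\rm sq}(L_B)\ge1.$$
*Its distance from every positional loss and every parity loss is at least $1/2$.*

The proof is in Appendix E, which also shows that the example can be perturbed to satisfy both assumptions of [1]. For large $B$, Theorem 4 applies to $L_B$. Hence both of its bounds, $7n\varepsilon$ and $3n\varepsilon$, are optimal up to absolute constants.

## 5 Discussion and conclusion

Convex surrogates and regression solve the same symmetric tasks exactly when $n\ge5$, and their asymptotic regrets are within a polynomial factor on all such tasks. On nearly solvable tasks, the largest possible advantage of a convex surrogate has order $n$.

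We have not shown that the threshold $n^{-7}$ is optimal. Without a restriction on the regret, our results only place the best exponent in Corollary 7 between $1$ and $7$. Our proof also does not give an efficient way to compute the utility.

## References

[1] C. Calauzènes, N. Usunier. On ranking via sorting by estimated expected utility. NeurIPS, 2020.

[2] C. Calauzènes, N. Usunier, P. Gallinari. On the (non-)existence of convex, calibrated surrogate losses for ranking. NeurIPS, 2012.

[3] C. Calauzènes, N. Usunier, P. Gallinari. Calibration and regret bounds for order-preserving surrogate losses in learning to rank. Machine Learning, 2013.

[4] D. Cossock, T. Zhang. Statistical analysis of Bayes optimal subset ranking. IEEE Trans. Inf. Theory, 2008.

[5] R. DeVore, R. Howard, C. Micchelli. Optimal nonlinear approximation. Manuscripta Math., 1989.

[6] J. Duchi, L. Mackey, M. Jordan. On the consistency of ranking algorithms. ICML, 2010.

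[7] A. Hatcher. *Algebraic Topology*. Cambridge, 2002.

[8] D. Krieg, E. Novak, M. Ullrich. On the power of adaption and randomization. arXiv:2406.07108.

[9] D. Levin, Y. Peres. *Markov Chains and Mixing Times*. AMS, 2017.

[10] A. Osokin, F. Bach, S. Lacoste-Julien. On structured prediction theory with calibrated convex surrogate losses. NeurIPS, 2017.

[11] Y. Pu, D. Lian, E. Chen. Beyond surrogates: a quantitative analysis for inter-metric relationships. arXiv:2603.07671.

[12] R. Rasala. On the minimal degrees of characters of $S_n$. J. Algebra, 1977.

[13] R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.

[14] K. Struminsky, S. Lacoste-Julien, A. Osokin. Quantifying learning guarantees for convex but inconsistent surrogates. NeurIPS, 2018.

[15] M. Ullrich. On bounds between all s-numbers and widths of convex sets. arXiv:2608.05024.

[16] D. B. Wilson. Mixing times of lozenge tiling and card shuffling Markov chains. Ann. Appl. Probab., 2004.

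[17] H. P. Young. Social choice scoring functions. SIAM J. Appl. Math., 1975.

## A General setting

**Centered risks.** Means, inner products and $\|\cdot\|_2$ of functions on $\mathfrak S_n$ refer to the uniform probability measure. On mean-zero functions, $\operatorname{osc}$ is a norm that dominates $\|\cdot\|_\infty$. Permutations act by $(\pi f)(\sigma)=f(\pi^{-1}\sigma)$.

Let $f_q$ be $\ell(q,\cdot)$ minus its mean, and let $K=\{f_q:q\in\mathcal Q\}$. For symmetric $L$, this is an invariant polytope.

Put $\xi\star f=\mathbb E_\pi[\xi(\pi)\,\pi f]$. The map $\xi\mapsto\xi\star f$ commutes with the action. For $f\in K$ we have $\mathbb E_\pi\pi f=0$, so $\xi\star f=(1+\xi)\star f$. Therefore
$$f\in K,\quad\mathbb E\xi=0,\quad\|\xi\|_\infty\le1\quad\Longrightarrow\quad\xi\star f\in K.\tag{1}$$

**Classical tools.** Besides the fixed-point theorems of Brouwer and Kakutani, we use the following facts.

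- A continuous map $S^d\to\mathbb R^d$ identifies two antipodal points, and a continuous odd map $S^d\to S^d$ is not null-homotopic [7, §2.B]. The use of Borsuk–Ulam against continuous methods is standard in approximation theory [5].
- For $n\ge5$, the only irreducible representations of $\mathfrak S_n$ of dimension less than $n-1$ are the trivial and sign representations [12].
- Real irreducible representations of $\mathfrak S_n$ are absolutely irreducible. In dimension $d$, Schur orthogonality thus gives $\mathbb E_\pi\langle a,\pi b\rangle\langle a',\pi b'\rangle=\langle a,a'\rangle\langle b,b'\rangle/d$.

Let $E$ be an irreducible invariant space of functions, of dimension $d$. If $k\in E$ represents evaluation at the identity, then $h(\sigma)=\langle h,\sigma k\rangle$ for $h\in E$. Schur orthogonality gives $\|k\|_2^2=d$, and for $h,e\in E$,
$$h\star e=\frac{e(\mathrm{id})}{d}\,h,\qquad\|h\|_\infty^2\le d\,\|h\|_2^2.\tag{2}$$

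## B Proof of the main result

Rescale so that $\Omega=1$ and $\varepsilon\le1/(400n^7)$. Then $\operatorname{osc}f\le1$ on $K$. Call $\sigma$ *$\varepsilon$-optimal* for $f$ if $f(\sigma)\le\min f+\varepsilon$.

The map $q\mapsto f_q$ has a continuous section: triangulate $K$, choose preimages of the vertices, and extend affinely. Compose the scoring rule with this section and subtract the mean score. We obtain a continuous map
$$p:K\to\mathbb R^n_0=\Big\{s:\sum_is_i=0\Big\}$$
such that every ranking in $\operatorname{argsort}p(f)$ is $\varepsilon$-optimal for $f$. In particular,
$$p(f)=0\ \Rightarrow\ \operatorname{osc}f\le\varepsilon,\qquad\operatorname{argsort}p(f)=\operatorname{argsort}p(-f)\ \Rightarrow\ \operatorname{osc}f\le2\varepsilon,\tag{3}$$
where the second statement assumes $\pm f\in K$.

### B.1 Some inner risk is well spread

**Lemma 9.** *Assign some $f_S\in K$ to every nonempty set $S$ of at most $n$ rankings. There are such sets $S_1\subseteq\dots\subseteq S_n$, and a convex combination $h$ of $f_{S_1},\dots,f_{S_n}$, for which all rankings in $S_n$ are $\varepsilon$-optimal.*

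*Proof.* Take an $(n-1)$-simplex in $\mathbb R^n_0$ containing $p(K)$, and triangulate it. Label each vertex $v$ by a ranking in $\operatorname{argsort}(v)$. Send the barycenter of each face to $f_S$, where $S$ is the set of labels of that face. Extend affinely on the barycentric subdivision to a map $\psi$ with values in $K$.

Brouwer's theorem gives $x=p(\psi(x))$. The function $\psi(x)$ is a convex combination along a chain $S_1\subseteq\dots\subseteq S_n$, where $S_n$ labels a simplex containing $x$.

Let the mesh tend to zero. Along a subsequence, the chain is constant and $\psi(x)$ converges to some $h$, so $x\to p(h)$. Each set $\{s:\sigma\in\operatorname{argsort}(s)\}$ is closed. Hence $S_n\subseteq\operatorname{argsort}p(h)$. □

**Lemma 10.** *Some $g\in K$ has $\|g\|_2>1/(9n^3)$.*

*Proof.* Let $H^+$ and $-H$ be the largest and smallest values taken by functions in $K$.

By invariance, we can choose $f_S$ equal to $H^+$ at some point of $S$. In Lemma 9 one coefficient is at least $1/n$, so $h\ge(H^+-(n-1)H)/n$ at some point of $S_n$. At that point $h\le\min h+\varepsilon\le\varepsilon$. Therefore
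$$\Omega\le H^++H\le n(H+\varepsilon).\tag{4}$$
This step does not use the smallness of $\varepsilon$. In our case it gives $H\ge0.9/n$.

Choose $g\in K$ with $g(\mathrm{id})=-H$, and put $Z=\|g\|_2$. It suffices to show $Z>H/(8n^2)$. Suppose not.

Let $m=n^2$. Draw independent uniform permutations $\pi_1,\dots,\pi_m$, and put $g_i=\pi_ig$. Then $g_i(\pi_i)=-H$, and $\mathbb E\,g_i(\pi_j)^2=Z^2$ for $i\ne j$. With probability at least $3/4$,
$$\sum_{i\ne j}g_i(\pi_j)^2\le4m^2Z^2\le H^2/16.\tag{5}$$

Each set $U_i=\{g_i<-H/(2n)\}$ has density $\alpha\le4n^2Z^2/H^2\le1/(16m)$. The probability that some ranking belongs to $n$ of these sets is at most $n!\binom mn\alpha^n\le16^{-n}$. Fix an outcome in which (5) holds and no ranking belongs to $n$ of the sets.

A set $S$ of at most $n$ rankings meets at most $n(n-1)<m$ of the $U_i$. Choose $f_S=g_i$ with $S\cap U_i=\emptyset$. Lemma 9 gives a convex combination $h=\sum_ix_ig_i$ with at most $n$ nonzero coefficients, and $h\ge-H/(2n)$ on $S_1$. By (5) and Cauchy–Schwarz,
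$$\min h\le\sum_jx_jh(\pi_j)\le\Big(-H+\frac H4\Big)\sum_ix_i^2\le-\frac{3H}{4n}.$$
Thus $\varepsilon\ge H/(4n)\ge0.9/(4n^2)$, a contradiction. □

### B.2 All inner risks are close to one invariant subspace

An invariant space $E$ of mean-zero functions is *admissible with radius $r$* if

- $E=\mathbb R\operatorname{sgn}$, or $E$ is irreducible of dimension $n-1$; and
- $\{h\in E:\operatorname{osc}h\le r\}\subseteq K$.

**Lemma 11.** *Some space is admissible with radius $r_0=1/(36n^5)$.*

*Proof.* Take $g$ from Lemma 10 and put $Z=\|g\|_2$. Let $A\xi=\xi\star g$, and let $\lambda$ be the largest eigenvalue of $AA^*$. With $v_\sigma(\pi)=g(\pi^{-1}\sigma)$, we have $A\xi(\sigma)=\langle\xi,v_\sigma\rangle$. Each $v_\sigma$ has mean zero, $\|v_\sigma\|_2=Z$ and $\|v_\sigma\|_\infty\le1$.

We first show that $\lambda>Z^2/(4n^2)$. Suppose not. For independent uniform $\sigma,\nu$,
$$\mathbb E\langle v_\sigma,v_\nu\rangle^2=\mathbb E\|Av_\nu\|_2^2\le\lambda Z^2.$$
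So there are $\sigma_1,\dots,\sigma_n$ with $\sum_{i\ne j}\langle v_{\sigma_i},v_{\sigma_j}\rangle^2\le Z^4/4$. For $x\in\mathbb R^n$ with $\|x\|_1=1$, put $\xi_x=\sum_ix_iv_{\sigma_i}$ and $h_x=A\xi_x$. Then $h_x\in K$ by (1), and
$$\operatorname{osc}h_x\ge\sum_jx_jh_x(\sigma_j)=\|\xi_x\|_2^2\ge\frac{Z^2}2\sum_jx_j^2\ge\frac{Z^2}{2n}>\frac1{162n^7}>2\varepsilon.$$
Borsuk–Ulam gives $x$ with $p(h_x)=p(-h_x)$, which contradicts (3).

Let $E$ be the eigenspace of $AA^*$ for $\lambda$. It is invariant and consists of mean-zero functions. For $h\in E$ we have $h=A(A^*h/\lambda)$. The function $A^*h(\pi)=\langle h,\pi g\rangle$ has mean zero and is bounded in absolute value by $Z\operatorname{osc}h$. Since $\lambda/Z>r_0$, (1) shows that $h\in K$ whenever $\operatorname{osc}h\le r_0$.

As $r_0>2\varepsilon$, Borsuk–Ulam and (3) give $\dim E\le n-1$. If $E$ is not irreducible of dimension $n-1$, all its constituents are sign representations. In that case $E=\mathbb R\operatorname{sgn}$. □

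**Lemma 12.** *Let $E$ be admissible with radius $r>2\varepsilon$. Every $f\in K$ is within $\delta(r)=\varepsilon(1+r)/(r-\varepsilon)$ of $E$ in the norm $\operatorname{osc}$. If $\dim E=n-1$, then $\hat p=p/\|p\|$ maps $\Sigma=\{h\in E:\operatorname{osc}h=r\}$ onto the unit sphere of $\mathbb R^n_0$.*

*Proof.* Let $t_0=(r-\varepsilon)/(1+r)$.

*Case $\dim E=n-1$.* By (3), $\hat p$ is defined on $\Sigma$ and $\hat p(h)\ne\hat p(-h)$. Normalizing $\hat p(h)-t\hat p(-h)$ for $t\in[0,1]$ gives a homotopy to an odd map. So $\hat p$ is not null-homotopic, and in particular it is onto.

Let $f\in K$. The map $(h,t)\mapsto p((1-t)h+tf)$ must vanish somewhere on $\Sigma\times[0,1]$, since otherwise it would give a null-homotopy. At a zero, $\operatorname{osc}((1-t)h+tf)\le\varepsilon$. This implies $(1-t)r-t\le\varepsilon$, that is, $t\ge t_0$. Dividing by $t$ shows that $f$ is within $\varepsilon/t_0$ of $E$.

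*Case $E=\mathbb R\operatorname{sgn}$.* Fix $0<t<t_0$. Consider the functions $-(1-t)\frac r2\operatorname{sgn}+tf$ with $f\in K$, which form a convex subset of $K$. Since $(1-t)r-t>\varepsilon$, their $\varepsilon$-optimal rankings are all even. The rankings that $p$ induces on this set form a connected set of even permutations, hence a single ranking $\sigma_0$.

Thus $f(\sigma_0)-f(\nu)\le\varepsilon/t$ for all $f\in K$ and all even $\nu$. By invariance of $K$, every $f\in K$ has oscillation at most $\varepsilon/t$ on each parity class. Subtract the multiple of $\operatorname{sgn}$ that equalizes the minima on the two classes, and let $t\uparrow t_0$. □

The coarse approximation given by these two lemmas lets us enlarge the radius.

**Lemma 13.** *Some space $E$ is admissible with radius $r=1/(2n)$. Either $E=\mathbb R\operatorname{sgn}$, or $E=\{T_wu:u\in\mathbb R^n\}$ for some $w$ with $\sum_kw_k=0$ and $\operatorname{osc}w=1$.*

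*Proof.* Take $E_0$ from Lemma 11, and note that $\delta_0=\delta(r_0)\le1/(10n^2)$. Since $\Omega=1$, some $f\in K$ has $|f(\mathrm{id})|\ge1/2$. By Lemma 12, $f=e+z$ with $e\in E_0$ and $\operatorname{osc}z\le\delta_0$. For $h\in E_0$ we have $\operatorname{osc}(h\star z)\le\delta_0\operatorname{osc}h$, so (2) gives
$$\operatorname{osc}(h\star f)\ge\Big(\frac{1/2-\delta_0}{n-1}-\delta_0\Big)\operatorname{osc}h\ge\frac{\operatorname{osc}h}{2n}.$$
Therefore $E=E_0\star f$ is isomorphic to $E_0$ as a representation. By (1), it is admissible with radius $1/(2n)$.

Suppose that $\dim E=n-1$. By Lemma 12, some $h\in\Sigma$ has $p(h)$ equal to a positive multiple of $(n-1,-1,\dots,-1)$. All rankings with item $1$ first are then $\varepsilon$-optimal for $h$.

From $\mathbb E(\max h-h)(h-\min h)\ge0$ we get $\|h\|_2^2\le\max h\cdot|\min h|$. With (2), this gives $\max h\le(n-1)|\min h|$. Hence $\min h\le-r/n<-\varepsilon$.

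Average $\pi h$ over the permutations $\pi$ fixing $1$. The result lies in $E$ and has the form $\sigma\mapsto w_{\sigma^{-1}(1)}$, with $\sum_kw_k=0$ and $w_1\le\min h+\varepsilon<0$. By irreducibility, its translates span $E$. It remains to rescale $w$. □

### B.3 Sorting is nearly optimal on the subspace

Assume the second case of Lemma 13, with $r=1/(2n)$. Note that $\operatorname{osc}T_wu\le\|u\|_1$. When $\operatorname{osc}T_wu\le r$, put $s(u)=p(-T_wu)$. The rankings in $\operatorname{argsort}s(u)$ maximize $T_wu$ up to $\varepsilon$.

**Lemma 14.** *After possibly replacing $w$ by $-w$, we have $w_l\le w_k+\zeta$ for all $k<l$, where $\zeta=4n^3\varepsilon$.*

*Proof.* Let $c=1/(2n^2)$. Call a nonempty proper set of ranks $\Pi$ *separated* if $\min_\Pi w-\max_{\Pi^c}w>2\varepsilon/c$. We show that such a set is an initial or a final interval.

Let $u\in[0,c]^n$, so that $s(u)$ is defined. No ranking in $\operatorname{argsort}s(u)$ can put an item $a$ outside $\Pi$ and an item $b$ inside $\Pi$ with $u_a-u_b\ge c/2$. Exchanging them would gain more than $\varepsilon$.

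For each set $S$ of $|\Pi|$ items, fix $\sigma_S\in\operatorname{argsort}s(c\mathbf 1_S)$. By the exchange property, $S$ occupies $\Pi$ in $\sigma_S$. Call *runs* the maximal intervals of $\Pi$ and of $\Pi^c$. Let $R_S(i)$ be the run in which $\sigma_S$ places item $i$.

Take $i\in S$ and $j\notin S$, and put $S'=\tau_{ij}S$. Consider the segment $u=c((1-t)\mathbf 1_S+t\mathbf 1_{S'})$. If an item of $S\cap S'$ were outside $\Pi$, then it and all occupants of $\Pi$ would have utility above $c/2$. But at most $|\Pi|$ items do. Symmetrically, items outside $S\cup S'$ stay outside $\Pi$.

The rankings induced along the segment form a connected set containing $\sigma_S$ and $\sigma_{S'}$. A swap of consecutive items changes their runs only if one enters $\Pi$ and the other leaves it. Within this set, such a swap must involve $i$ and $j$. Hence
$$R_{S'}=R_S\circ\tau_{ij}.$$

Now take $i\in S$ and distinct $j,j'\notin S$. Replace $i$ by $j$, then $j$ by $j'$, then $j'$ by $i$. This returns to $S$ and gives $R_S=R_S\circ\tau_{jj'}$. So all items outside $S$ lie in one run. The same argument for the complement shows that all items of $S$ lie in one run. Thus $\Pi$ is an initial or a final interval.

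Separated sets are nested, so they are all initial or all final. Choose the sign of $w$ so that they are initial. If $k<l$ and $w_l>w_k$, no separated set contains $l$ without $k$. Each gap between consecutive values of $w$ in $[w_k,w_l]$ is then at most $2\varepsilon/c=4n^2\varepsilon$, and there are fewer than $n$ gaps. □

**Lemma 15.** *For every $u\in\mathbb R^n$ and $\sigma\in\operatorname{argsort}(u)$,*
$$\max T_wu-T_wu(\sigma)\le4n\varepsilon\operatorname{osc}T_wu.$$

*Proof.* For $1\le m<n$, let $W_m=\operatorname{osc}T_w\mathbf 1_{[m]}$, which lies in $[1,n]$. Let $D_m$ be the sum of the $m$ largest weights minus $w_1+\dots+w_m$. With $\gamma_m=u_{\sigma(m)}-u_{\sigma(m+1)}\ge0$, the rearrangement inequality gives
$$\max T_wu-T_wu(\sigma)=\sum_m\gamma_mD_m,\qquad\operatorname{osc}T_wu=\sum_m\gamma_mW_m.$$
It therefore suffices to prove $D_m\le4n\varepsilon W_m$.

Assume $D_m>0$. Then $w_k<w_l$ for some $k\le m<l$. Lemma 14 gives $w_m-w_{m+1}\le2\zeta$ and $w_1-w_n\ge1-2\zeta$. So $w_1-w_m\ge1/3$ or $w_{m+1}-w_n\ge1/3$.

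Reversing all rankings replaces $w_k$ by $-w_{n+1-k}$, $s(u)$ by $-s(-u)$, and $m$ by $n-m$. This preserves $D_m$, $W_m$, the near-optimality of $s$ and the conclusion of Lemma 14. It exchanges the two cases, so we may assume $w_1-w_m\ge1/3$.

Let $S=[m]$ and $c=r/(2W_m)\ge1/(4n^2)$. For a probability vector $x$ supported on $S$, put $u_x=c(\mathbf 1_S+x)$. Then $\operatorname{osc}T_wu_x\le c(W_m+1)\le r$. By Kakutani's theorem, some $x$ is supported on $\operatorname{argmin}_{i\in S}s_i(u_x)$. Pick $b\in S$ with $x_b\ge1/m$.

Suppose that $b$ does not have the highest of the $n$ scores. Choose a ranking in $\operatorname{argsort}s(u_x)$ that places $b$ last among $S$, hence at rank at least $m$. Its first item has a higher score than $b$, so it is outside the support of $x$ and has utility at most $c$. Exchanging it with $b$ gains at least $(c/m)(1/3-\zeta)>\varepsilon$, which is impossible.

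So all items of $S$ are tied for the highest score. Every ordering of $S$ on the first $m$ ranks therefore maximizes $T_wu_x$ up to $\varepsilon$. Compare the average over these orderings with the average over placements of $S$ on the $m$ largest weights. This gives $c(1+1/m)D_m\le\varepsilon$, so $D_m\le\varepsilon/c=4n\varepsilon W_m$. □

*Proof of Theorem 4.* Take $E$ from Lemma 13. By Lemma 12, each centered loss $f_y$ is within $\delta=\delta(1/(2n))\le2.5n\varepsilon$ of some $e_y\in E$. Together with Lemma 14, this proves (ii). By convexity, $\operatorname{osc}(f_q-\mathbb E_qe_Y)\le\delta$ for all $q$.

If $e_y=-T_wu(y)$, Lemma 15 bounds the regret of $q\mapsto\mathbb E_qu(Y)$ by $\delta+4n\varepsilon(1+\delta)\le7n\varepsilon$.

If $e_y=a(y)\operatorname{sgn}$, choose $C>\max|a|$ and put
$$u(y)=\big(-a(y),\,a(y),\,-C,\,-2C,\dots,-(n-2)C\big).\tag{6}$$
Sorting $\mathbb E_qu(Y)$ minimizes $\mathbb E_qe_Y$ exactly, so the regret is at most $\delta$. This proves (i). □

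## C Proof of Theorem 5

The case $K=\{0\}$ is trivial, so assume $V=\operatorname{span}K\ne\{0\}$. For $f\in K$ we have $-f=\sum_{\pi\ne\mathrm{id}}\pi f$. Hence every element of $V$ is a positive multiple of an element of $K$, and (a) and (b) extend to all $f\in V$.

**(a) ⇒ (b).** Consider the convex hull in $V^*$ of the evaluation functionals $f\mapsto f(\sigma)$. The group permutes them transitively by linear maps, so they are all vertices.

Fix $f\in V$ and $\sigma$. As in the simplex method, a path of edges along which $f$ decreases leads from the vertex of $\sigma$ to a minimizing vertex. Each edge is the face minimizing some $g\in V$. The rankings that correspond to its endpoints thus form the connected set $\operatorname{argmin}g$. So $\sigma$ is joined to the connected set $\operatorname{argmin}f$ within $\{f\le f(\sigma)\}$.

**(b) ⇒ (c).** We use a discrete form of the reflection argument for nodal domains. Let $V_{ij}=\{f\in V:\tau_{ij}f=-f\}$, and let $H_{ij}$ be the set of rankings with $i$ before $j$.

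A swap of consecutive items that enters or leaves $H_{ij}$ sends $\sigma$ to $\tau_{ij}\sigma$. It therefore negates every $f\in V_{ij}$. So the connected set $\{f<0\}$ lies in $H_{ij}$ or in its complement. By antisymmetry, $f$ does not take both signs on $H_{ij}$.

The linear form $f\mapsto\sum_{H_{ij}}f$ is thus injective on $V_{ij}$, so $\dim V_{ij}\le1$. These spaces are conjugate. They are nonzero, since otherwise $V$ would consist of constants. Let $g_{ij}\in V_{ij}$ have sum $1$ on $H_{ij}$. Then
$$g_{ij}\ge0\text{ on }H_{ij},\qquad g_{ji}=-g_{ij},\qquad\pi g_{ij}=g_{\pi(i)\pi(j)}.$$

For $f\in V$, writing $\pi$ as a product of transpositions shows that $f-\pi f$ lies in the span of the $g_{ij}$. Averaging over $\pi$ shows that they span $V$.

For distinct $i,j,k$, the function $g_{ik}-g_{jk}$ lies in $V_{ij}$. It therefore equals $a\,g_{ij}$, and by equivariance $a$ does not depend on the triple. Hence
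$$g_{ij}+g_{jk}+g_{ki}=(1-a)g_{ij}=(1-a)g_{jk}=(1-a)g_{ki}.$$
At every ranking, one of $g_{ij},g_{jk},g_{ki}$ is nonnegative and another is nonpositive. If $a\ne1$, they would be equal and so would vanish identically. Thus $a=1$.

Put $w_k=g_{kn}(\mathrm{id})$ for $k<n$, and $w_n=0$. Then $w_k-w_l=g_{kl}(\mathrm{id})\ge0$ for $k<l$. Equivariance gives $g_{ij}=T_w(\mathbf 1_i-\mathbf 1_j)$. So every element of $V$ has the form $-T_wu$, and $L$ is a DCG loss.

**(c) ⇒ (a).** Bubble sort towards a fixed ranking in $\operatorname{argsort}\mathbb E_qu(Y)$ never increases the risk, as in [1].

**The second statement.** DCG losses are CEU by the rearrangement inequality, and parity losses are CEU by (6). By Proposition 3, CEU implies $\rho_{\rm cvx}=0$, which implies $\rho_{\rm cont}=0$.

If $\rho_{\rm cont}=0$, apply Theorem 4(ii) with $\varepsilon\to0$. Center $w$ and each $u(y)$. The parameters of the approximating losses are then bounded, because $\operatorname{osc}u\le\operatorname{osc}T_wu$ when $\operatorname{osc}w=1$. A convergent subsequence shows that $L$ is a DCG loss or a parity loss. □

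## D Proof of Proposition 6

Let $N=n!$, and let $P$ be the lazy random walk that swaps a uniformly chosen pair of consecutive items. Its mixing time is $O(n^3\log n)$ [16]. By submultiplicativity [9, Ch. 4], some $k=O(n^4\log^2n)$ satisfies $|P^k(\sigma,y)-1/N|\le1/(2N)$ for all $\sigma,y$. Take $\mathcal Y=\mathfrak S_n$ and
$$L(y,\sigma)=\sum_{t=0}^{k-1}P^t(\sigma,y).$$

This loss is symmetric and nonnegative. Its mean is $k/N$ and $L(y,y)\ge1$. Thus $\Omega\ge1-k/N$ and $H\le k/N$. Inequality (4), which is homogeneous, gives $\rho_{\rm cont}\ge\Omega/n-k/N$.

Fix $q,\sigma,\nu$ and write $f=\ell(q,\cdot)$. Then $Pf-f=P^kq-q\le2/N$. Let $\theta=\max\{f(\sigma),f(\nu)\}+8k/N$. Suppose that $\sigma$ and $\nu$ lie in different components of $\{f\le\theta\}$. One of the two components, say that of $\sigma$, has at most $N/2$ elements.

In each block of $k$ steps, the walk $(X_t)$ started at $\sigma$ leaves this component with conditional probability at least $1/4$. Its exit time $\tau$ therefore satisfies $\mathbb E\tau\le4k$. Optional stopping gives
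$$\theta<\mathbb Ef(X_\tau)\le f(\sigma)+8k/N\le\theta,$$
a contradiction. □

## E Proof of Theorem 8

Symmetry and the value of the range are immediate. Let $a$ and $b$ be the first and second marginals of $q$, so that
$$\ell(q,\sigma)=-Ba_{\sigma(1)}+q(\sigma(1),\sigma(n)).$$

**A convex surrogate.** For $\eta>0$, let $\psi(t)=\int_0^t\min\{1,\max\{0,z/\eta\}\}\,dz$. With $\bar s$ the mean score, define
$$\Phi\big((i,j),s\big)=\tfrac12\|s-\mathbf 1_i\|^2+\psi(\bar s-s_j).$$
This surrogate is strongly convex, so it suffices to bound the regret of its minimizer $s$. Put $\theta_k=\psi'(\bar s-s_k)$ and $\kappa=\sum_kb_k\theta_k$, all of which lie in $[0,1]$. Stationarity reads
$$a_k+b_k\theta_k=s_k+\kappa/n.$$
Summing over $k$ gives $\bar s=1/n$.

Let $i$ and $j$ be the first and last items of a ranking in $\operatorname{argsort}(s)$. Then $\theta_i=0$, so $a_i=s_i+\kappa/n\ge a_k$ for all $k$. The regret is therefore at most $q(i,j)\le\min\{a_i,b_j\}$.

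If $\theta_j=1$, then $b_j\le s_j+\kappa/n\le2/n$. Otherwise all scores exceed $1/n-\eta$, so $s_i\le1/n+n\eta$ and $a_i\le2/n+n\eta$. Letting $\eta\to0$ gives $\rho_{\rm cvx}\le2/n$.

**Every regression.** Suppose that $\liminf\rho_{\rm sq}<1$. Then there are $\gamma\in(0,1/2)$ and utilities $u^B$ with regret below $1-\gamma$, along a sequence $B\to\infty$. Center each $u^B(y)$. The resulting $u^B$ is nonzero, since tying all items has regret $B$. Normalize it to unit norm, and pass to a subsequence with limit $u\ne0$. Write $U(q)=\sum_yq(y)u(y)$.

Any item $i$ ranked first by $u^B$ satisfies $B(\max a-a_i)\le2$. So a unique maximizer of $a$ also maximizes $U(q)$. By perturbing $q$, every maximizer of $a$ maximizes $U(q)$.

The linear form $U_i-U_k$ thus vanishes on a nonempty open subset of the hyperplane $\{a_i=a_k\}$ of $\mathbb R^{\mathcal Y}$. It follows that $U_i-U_k=c_{ik}(a_i-a_k)$, with $c_{ik}=c_{ki}\ge0$. The forms $a_i$ are linearly independent, so summing around triangles shows that all $c_{ik}$ are equal. They are positive because $u\ne0$.

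Let $q$ put mass $1-\gamma$ on $(1,n)$ and spread the rest uniformly over the pairs $(k,1)$ with $2\le k\le n-1$. Then $a_1>a_k>a_n$ for these $k$. For large $B$, $u^B$ ranks item $1$ first and item $n$ last. Its regret is then at least $1-\gamma$, a contradiction.

**Distances.** Fix $y=(i,j)$ and a ranking with $i$ first and $j$ last. Consider the four rankings obtained by swapping ranks $1,2$, ranks $n-1,n$, both or neither. The alternating sum over them is $0$ for a positional loss and $1$ for $L_B(y,\cdot)$. So the distance is at least $1/2$.

On each parity class, $L_B(y,\cdot)$ has oscillation at least $B-1\ge1$. So its distance from any parity loss is at least $1$. □

**The second assumption of [1].** Add $n$ labels, where label $i$ has loss $\beta\sigma^{-1}(i)$ for some $\beta>0$. The new loss satisfies both conditions of [1, Def. 3]. The lower bounds persist, by restriction to the old labels.

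Extend $\Phi$ by zero on the new labels, and consider scores with excess surrogate risk at most $\delta$. Either the old labels have mass at most $\sqrt\delta$, or the excess surrogate risk conditional on them is at most $\sqrt\delta$. The new labels add at most $\beta n$ to the regret. Letting $\delta\to0$ gives $\rho_{\rm cvx}\le2/n+\beta n$, and $\beta$ can be arbitrarily small.
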